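# ASYMPTOTIC STEP SIZES OF THE ALTERNATED INERTIAL CQ ALGORITHM WITH THE ARMIJO-LINE SEARCH FOR LINEAR SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which step sizes the Armijo-line search of the alternated inertial CQ algorithm actually selects. We answer this for split feasibility problems in real Hilbert spaces with affine output sets and no input constraints. The tolerance is at most 1/2, the backtracking factor is at least 1/2, and the inertia is at most $\theta\le 1/4$. Let $m<M$ be the extreme spectral values present in the initial gradient. We prove that the normalized gradients concentrate at $m$ and $M$, and that the step sizes are eventually at most $2/(m+M)$. Under a nondegeneracy condition they stay near $1/(m+M)$, within factors that depend neither on the tolerance nor on the first trial step. Asymptotically, the algorithm is at most $1+\theta/2$ times as fast as the CQ algorithm with the fixed step size $1/M$. Examples show that these conclusions can fail for small backtracking factors.

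**Keywords.** Akaike's theorem; Alternated inertial; Armijo-line search; CQ algorithm; Multiple-sets split feasibility problem.

## 1. Introduction

Let $A:\mathscr H_1\to\mathscr H_2$ be a bounded linear operator between real Hilbert spaces. Given nonempty closed convex sets $C_i\subset\mathscr H_1$ and $Q_j\subset\mathscr H_2$, the Multiple-Sets Split Feasibility Problem (MSSFP) of Censor et al. [1] is to

$$\text{find } x^*\in\bigcap_{i=1}^tC_i\ \text{ with }\ Ax^*\in\bigcap_{j=1}^rQ_j. \tag{1.1}$$

For $t=r=1$, the basic methods are Byrne's CQ algorithm [2],

$$x^{k+1}=P_C\big(x^k-\alpha A^*(I-P_Q)Ax^k\big),\qquad 0<\alpha<2/\|A\|^2,$$

and Yang's relaxed version [3], which replaces $C$ and $Q$ by half-spaces.

To avoid computing $\|A\|$, Qu and Xiu [4] used an extragradient step with an Armijo-line search of the kind introduced by Khobotov [5]. The trial steps $\gamma,\gamma l,\gamma l^2,\dots$ are tested until

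$$\alpha_k\|\nabla f_k(\omega^k)-\nabla f_k(\bar x^k)\|\le\mu\|\omega^k-\bar x^k\|,$$

where $\omega^k$ is the current point, $\bar x^k$ is the predictor, and $f_k$ is the proximity function of the relaxed output sets. This method was extended to the MSSFP by Chen et al. [6] and to Hilbert spaces by Gibali et al. [7]. Alternated inertia was added by Shehu and Gibali [8], and for the MSSFP by Zhang and Li [9]. The information on the step sizes used in these analyses is

$$\min\{\gamma,\mu l/L\}\le\alpha_k\le\gamma, \tag{1.2}$$

where $L$ is a Lipschitz constant of $\nabla f_k$.

The experiments in [9] suggest that much more is true. In Table 1 of [9], the line search without inertia needs 3662, 1903, 2817 and 2949 iterations. The fixed step size $1/\|A\|^2$ needs 3597, 1859, 2782 and 2714. The line search, which knows nothing about $\|A\|$, behaves almost as if it had computed it. In Table 4 of [9], the inertia $\theta=1/4$ divides all nine iteration counts by about $9/8=1+\theta/2$. This leads to the following question.

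*Which step sizes does the line search select in the long run, and how does the resulting algorithm compare with a fixed step size?*

For steepest descent with exact line search on a quadratic, the corresponding question was answered by Akaike [10] and Forsythe [11]: the gradients concentrate on the two extreme eigenvalues. Pronzato et al. [12] extended this to a family of gradient methods in Hilbert spaces. The closest result to ours is due to Dai and Yang [13]. They proved that, for a quadratic with Hessian $B$, the gradient step size $\|g\|/\|Bg\|$ tends to $2/(\lambda_{\min}+\lambda_{\max})$. Relaxed gradient steps were recently studied by Chehab et al. [14]. These works concern a single gradient step whose length is given by a formula. Step sizes that settle at a stability boundary also appear in Hall's equilibrium theory for Runge–Kutta codes [15] and in the study of step size tuners by Roulet et al. [16]. We know of no global result of this kind for the line search of [4, 6, 7, 8, 9].

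In this paper, we answer the question for the *linear* MSSFP, in which $C_i=\mathscr H_1$ and the sets $Q_j$ are affine. We assume that $\mu\le1/2\le l$ and $0\le\theta_k\le\theta\le1/4$, which includes all parameter values tested in [9]. Let $m<M$ be the extreme spectral values present in the initial gradient. The ill-posed case $m=0$ is allowed. We prove the following.

1. The gradients concentrate at $m$ and $M$, and eventually $\alpha_k\le2/(m+M)$, however large $\gamma$ is (Theorem 3.1).
2. Under the nondegeneracy condition (A3) below, (1.2) eventually improves to
$$l^{2/(1-\theta)}<(m+M)\,\alpha_k\le l^{-(1+\theta)/(1-\theta)}.$$
Neither $\mu$ nor $\gamma$ appears in these bounds (Theorem 3.2).
3. The asymptotic speed-up over the fixed step size $1/M$ is at most $1+\theta/2$. Under (A3) and with constant inertia, this value is approached as $l\to1$ and $m/M\to0$ (Theorem 4.1).

The experiments in [9] involve nonlinear constraints, so they motivate these theorems but are not covered by them.

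We borrow two ideas: Akaike's description of the gradient by a probability measure, and the observation of Iutzeler and Hendrickx [17] that alternated inertia is alternated relaxation. The main difficulty is to exclude a regime in which occasional very long steps keep re-exciting the interior of the spectrum.

Section 2 collects some scalar inequalities. Section 3 states the algorithm and analyzes its step sizes. Section 4 contains the comparison with the fixed step size and two examples, and Section 5 concludes the paper.

## 2. Preliminaries

Let $B$ be a bounded positive self-adjoint operator. The spectral measure of a vector $g$ is the finite measure $\nu$ such that $\|\psi(B)g\|^2=\int\psi^2\,d\nu$ for every continuous real function $\psi$. The total mass of a measure $\rho$ is denoted by $|\rho|$. Put

$$p_\tau(s)=1-\tau s(1-s).$$

Throughout this section, $\tau\in[1,5/4]$ and $a\in[0,1/2]$. Then $p_\tau\ge11/16$, and $\kappa=\tau/p_\tau(a)$ satisfies

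$$1\le\kappa\le\frac1{4/5-a+a^2}\le\frac{20}{11}. \tag{2.1}$$

For $\sigma>2a$, define

$$\Psi(\sigma)=\frac{p_\tau(\sigma-a)}{p_\tau(a)}=1+\kappa(\sigma-2a)(\sigma-1),\qquad \Phi(\sigma)=\frac{\log\Psi(\sigma)}{\sigma-2a}. \tag{2.2}$$

The second derivative of $\log p_\tau(s)$ has the sign of $1/\tau-1/4-(s-1/2)^2$. Hence there is $s_0>1$ such that $\log p_\tau$ is strictly convex on $[0,s_0]$ and strictly concave on $[s_0,\infty)$.

**Lemma 2.1.** *The following assertions hold:*

(i) *$\Psi\ge11/16$. Moreover, $\Psi(\sigma)\ge p_\tau(\sigma)$ if $\sigma\le1$, and $\Psi(\sigma)\le p_{4/3}(\sigma)$ if $1\le\sigma\le2$.*

(ii) *For $s\in[0,1]$, we have $p_\tau(s)>\sqrt{2s/3}$, $p_\tau(s)\ge s^\tau$, and $\tau s(1-s)\le-\log p_\tau(s)\le\tau s$.*

(iii) *For $s\in[0,2]$, we have $\log p_\tau(s)\ge\tau(s-1)$.*

*Proof.* (i) The first bound follows from $p_\tau(a)\le1$. If $\sigma\le1$, then $\sigma p_\tau(a)\ge\sigma-2a$, so $\kappa(\sigma-2a)\le\tau\sigma$. If $\sigma\le2$, then $\kappa(\sigma-2a)\le\kappa(1-a)\sigma\le\frac43\sigma$, by (2.1) and $4a^2-a+\frac15>0$. Now use (2.2).

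(ii) The quadratic $p_{5/4}(s)-\frac s2-\frac13$ has a negative discriminant. Thus $p_\tau(s)>\frac s2+\frac13\ge\sqrt{2s/3}$. The weighted arithmetic-geometric mean inequality gives

$$s^\tau\le1-\tfrac\tau2+\tfrac\tau2s^2=p_\tau(s)-\tfrac\tau2(1-s)^2.$$

The last two bounds follow from $\log(1-x)\le-x$ and the convexity of $\log p_\tau$ on $[0,1]$.

(iii) Since $\tau^{-1}\log p_\tau(s)$ is nonincreasing in $\tau$, we may take $\tau=5/4$. The derivative of $\log p_\tau(s)-\tau(s-1)$ has the sign of $(s-1)(2-\tau s)$. So the minimum on $[0,2]$ is attained at $s=1$ or $s=2$, where the values are $0$ and $\log\frac72-\frac54>0$. □

**Lemma 2.2.** *Let $2a<\sigma<\sigma'\le4$ and $\sigma\le2$. Then*

(i) *$\Phi(\sigma)<\Phi(\sigma')$ if $\sigma\le3/2$ or $\sigma'\le3$;*

(ii) *$\Phi(\sigma)<\Phi(\sigma')+\frac14\log2$ in all cases.*

*Proof.* Write $G=\log p_\tau$ and $s=\sigma-a$. The sign of $\Phi'(\sigma)$ is that of $(s-a)G'(s)-G(s)+G(a)$. This function vanishes at $s=a$ and has derivative $(s-a)G''(s)$. Hence $\Phi$ is first strictly increasing and then strictly decreasing. It therefore suffices to prove

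$$\Phi(\tfrac32)<\Phi(4),\qquad\Phi(2)<\Phi(3),\qquad\Phi(2)<\Phi(4)+\tfrac14\log2. \tag{2.3}$$

For $c>0$, the function $z^{-1}\log(1+cz)$ decreases in $z>0$. Thus $\Phi(\frac32)\le2\log(1+\frac\kappa4)$ and $\Phi(4)\ge\frac14\log(1+12\kappa)$. The convex function $(1+\frac\kappa4)^8-1-12\kappa$ vanishes at $0$ and is negative at $\frac{20}{11}$, because $(\frac{16}{11})^8<21<\frac{251}{11}$. This proves the first inequality in (2.3).

Next, put $z=2-2a\in[1,2]$. We have $\kappa z<z+1$, by (2.1) and the identity

$$5\big[(3-2a)(\tfrac45-a+a^2)-(2-2a)\big]=(1-3a)^2(2-a)+a^2(1-a)>0.$$

Since $e^{\Phi(2)}=(1+\kappa z)^{1/z}\le1+\kappa$, it follows that

$$e^{(z+1)\Phi(2)}\le(1+\kappa z)(1+\kappa)<1+2\kappa(z+1)=e^{(z+1)\Phi(3)}.$$

This is the second inequality. Finally, $\kappa(16-5z)\ge6$ gives $1+2\kappa(z+1)\le\frac7{13}(1+3\kappa(z+2))$. Therefore

$$e^{(z+2)\Phi(2)}\le(1+\kappa)\big(1+2\kappa(z+1)\big)\le\tfrac{31}{11}\cdot\tfrac7{13}\,e^{(z+2)\Phi(4)}.$$

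As $\frac{217}{143}<2^{3/4}\le2^{(z+2)/4}$, the third inequality follows. □

## 3. Algorithm and its Step Sizes

From now on, $C_i=\mathscr H_1$ and each $Q_j$ is a closed affine subspace. Let $S$ be the solution set of (1.1). For weights $\beta_j>0$, define

$$f(x)=\frac12\sum_{j=1}^r\beta_j\|(I-P_{Q_j})Ax\|^2,\qquad B=\sum_{j=1}^r\beta_jA^*P_{(Q_j-Q_j)^\perp}A.$$

For $x^*\in S$, we have $\nabla f(x)=B(x-x^*)$ and $S=x^*+\ker B$. The main example is $f(x)=\frac12\|Ax-b\|^2$, where $B=A^*A$.

**Algorithm 3.1.** Take $\gamma>0$, $l,\mu\in(0,1)$, $\theta_k\ge0$, and $x^0,x^1\in\mathscr H_1$. For $k\ge1$, set

$$\omega^k=\begin{cases}x^k,&k\text{ even},\\ x^k+\theta_k(x^k-x^{k-1}),&k\text{ odd},\end{cases}$$

$$\bar x^k=\omega^k-\alpha_k\nabla f(\omega^k),\qquad x^{k+1}=\omega^k-\alpha_k\nabla f(\bar x^k),$$

where $\alpha_k$ is the largest of the trial steps $\gamma,\gamma l,\gamma l^2,\dots$ for which

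$$\alpha_k\|\nabla f(\omega^k)-\nabla f(\bar x^k)\|\le\mu\|\omega^k-\bar x^k\|. \tag{3.1}$$

This is the algorithm of [9] with exact projections. If the $Q_j$ are hyperplanes, it is also an instance of the relaxed algorithm itself: list each hyperplane as two half-spaces with affine defining functions, so that the relaxation is exact.

Let $\nu$ be the spectral measure of $\nabla f(\omega^1)$, let $\Sigma$ be its support, and put

$$m=\min\Sigma,\qquad M=\max\Sigma,\qquad\alpha_*=\frac1{m+M}.$$

In finite dimensions, for almost every $\omega^1$, the number $m$ is the smallest positive eigenvalue of $B$ and $M=\|B\|$. We use the following assumptions.

(A1) $S\neq\emptyset$, and $\nabla f(\omega^1)$ is neither zero nor an eigenvector of $B$. Thus $0\le m<M$.

(A2) $0<\mu\le\frac12\le l<1$ and $0\le\theta_k\le\theta\le\frac14$.

(A3) There are consecutive trial steps $\alpha_+$ and $\alpha_-=l\alpha_+$ with $\alpha_-<\alpha_*<\alpha_+$ and $\alpha_+m<\mu$.

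Condition (A3) holds whenever $\gamma>\alpha_*$, $\alpha_*$ is not itself a trial step, and $m\le\mu M/2$. Assumptions (A1) and (A2) are in force throughout this section, while (A3) is used only where stated.

Put $x^*=P_S\omega^1$, $e^k=\omega^k-x^*$, and $g^k=\nabla f(\omega^k)=Be^k$. Let $\tau_k=1$ for odd $k$ and $\tau_k=1+\theta_{k+1}$ for even $k$. Then

$$x^{k+1}-x^*=p_1(\alpha_kB)e^k,\qquad e^{k+1}=p_{\tau_k}(\alpha_kB)e^k. \tag{3.2}$$

Define

$$R_{\alpha,\tau}(\lambda)=\frac{p_\tau(\alpha\lambda)}{p_\tau(\alpha m)},\qquad R_k=R_{\alpha_k,\tau_k},\qquad U_k=\sum_{i<k}\log R_i,\qquad d\eta_k=e^{2U_k}d\nu.$$

By (3.2), $\pi_k=\eta_k/|\eta_k|$ is the spectral measure of $g^k/\|g^k\|$. A trial step $\alpha$ passes (3.1) if and only if $\alpha\|Bg^k\|\le\mu\|g^k\|$, that is,

$$\int(\alpha^2\lambda^2-\mu^2)\,d\eta_k\le0. \tag{3.3}$$

In particular, $\alpha_km<\mu$, and $\{\alpha_k\}$ takes only finitely many values.

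Let $\bar\alpha=\limsup_k\alpha_k$. Multiplying $B$ by $\bar\alpha$ and dividing all steps by $\bar\alpha$ does not change the iterates. **In the lemmas and proofs of this section we use this normalization.** Thus

$$\alpha_k\in\{1,l,l^2,\dots\}\text{ for large }k,\qquad\alpha_k=1\text{ infinitely often},\qquad m<\mu\le\tfrac12.$$

Let $D$ be the compact set of pairs $(\alpha,\tau)$ such that $\alpha_k=\alpha$ infinitely often and $\tau\in[1,1+\theta]$. Taking $a=\alpha_km$ and $\tau=\tau_k$ in (2.2), we have, for $\lambda>m$,

$$R_k(\lambda)=\Psi\big(\alpha_k(m+\lambda)\big),\qquad\varphi_k(\lambda):=\frac{\log R_k(\lambda)}{\lambda-m}=\alpha_k\Phi\big(\alpha_k(m+\lambda)\big). \tag{3.4}$$

In particular, $R_k(\lambda)-1$ has the sign of $\alpha_k(m+\lambda)-1$.

**Lemma 3.1.** *Let $\varepsilon>0$.*

(i) *If $K\subset(m,1-m)$ is compact, then $\eta_k(K)=o\big(\eta_k([m,m+\varepsilon])\big)$.*

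(ii) *Let $n\in\Sigma$, and let $K\subset(m,n)$ be compact. Suppose that, for some $\delta>0$,*
$$\sum_{i<k}\big(\varphi_i(n)-\varphi_i(\lambda)\big)\ge\delta k-O(1)\quad\text{uniformly for }\lambda\in K.$$
*Then $\eta_k(K)=o\big(\eta_k([m,n+\varepsilon])\big)$.*

(iii) *If $n\in\Sigma$ and $m+n\le2$, then the conclusion of* (ii) *holds for every compact $K\subset(m,n)$.*

*Proof.* On $[m,M]$, the function $U_k$ has Lipschitz constant $O(k)$. Every neighborhood $W$ of a point $\lambda\in\Sigma$ has positive $\nu$-measure. By shrinking $W$, we obtain

$$\eta_k(W)\ge\exp\big(2U_k(\lambda)-o(k)\big). \tag{3.5}$$

In (i), we have $U_k\le-\delta'k+O(1)$ on $K$ for some $\delta'>0$, whereas $U_k(m)=0$. In (ii), for $\lambda\in K$,

$$U_k(\lambda)\le\frac{\lambda-m}{n-m}U_k(n)-\delta'k+O(1)\le\max\{U_k(m),U_k(n)\}-\delta'k+O(1).$$

Both assertions now follow from (3.5). Assertion (iii) follows from (ii), (3.4), Lemma 2.2 (i), and the compactness of $D\times K$. □

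We next rewrite the test (3.3). Put

$$Z_k=\int(\mu^2-\lambda^2)_+\,d\eta_k>0,\qquad d\rho_k=Z_k^{-1}(\lambda^2-\mu^2)_+\,d\eta_k,\qquad c_0=\Big(\frac{11}{16}\Big)^2.$$

For large $k$, we have $R_k\le1$ on $[m,\mu]$. Hence $Z_{k+1}\le Z_k$, and

$$\rho_{k+1}\ge R_k^2\,\rho_k\ge c_0\,\rho_k. \tag{3.6}$$

For $\alpha\le1$, we have $\alpha^2\lambda^2-\mu^2\le\alpha^2(\lambda^2-\mu^2)_+-(\mu^2-\lambda^2)_+$, with equality if $\alpha=1$. If $\alpha_k<1$, then the trial step $\alpha_k/l$ was rejected. Thus, for large $k$,

$$\alpha_k=1\iff|\rho_k|\le1,\qquad\quad\alpha_k<1\ \Longrightarrow\ |\rho_k|>(l/\alpha_k)^2. \tag{3.7}$$

We call $n\in(\mu,M]$ a *floor* if $\pi_k(K)\to0$ for every compact $K\subset(m,n)$. Floors have the following property.

(F) *If $n$ is a floor and $\varepsilon>0$, then $\rho_k((n-\varepsilon,M])=(1-o(1))|\rho_k|$ along the indices with $|\rho_k|\ge c_0$.*

To see this, we may assume $n-\varepsilon>\mu$. Lemma 3.1 (i) gives $\eta_k([m,\mu])=O(Z_k)$, and clearly $\eta_k((n-\varepsilon,M])=O(Z_k|\rho_k|)$. The remaining mass $\eta_k((\mu,n-\varepsilon])$ is $o(|\eta_k|)$, hence $o(Z_k(1+|\rho_k|))$. This proves (F).

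**Lemma 3.2.** *Suppose that $m+M>1$. Then $\alpha_k<1$ infinitely often. If $n$ is a floor, then there exist $(\alpha,\tau)\in D$ with $\alpha<1$ and $\lambda\in[n,M]$ such that*

$$\sigma:=\alpha(m+\lambda)\le1\quad\text{and}\quad p_\tau(\sigma)\le\alpha/l. \tag{3.8}$$

*Consequently, every floor satisfies $m+n\le\max\{3/2,1/l\}\le2$.*

*Proof.* If $\alpha_k=1$ for all large $k$, then $R_k$ is uniformly larger than $1$ near $M>\mu$. Then (3.6) gives $|\rho_k|\to\infty$, contrary to (3.7).

Suppose that $R_{\alpha,\tau}>\alpha/l$ on $[n,M]$ for all $(\alpha,\tau)\in D$ with $\alpha<1$. By compactness, these functions satisfy $R_{\alpha,\tau}\ge(1+\delta)\alpha/l$ on $[n-\varepsilon,M]$ for some $\delta,\varepsilon>0$. By (3.6), (3.7) and (F), for large $k$, the inequality $\alpha_k<1$ implies $|\rho_{k+1}|>1$, and hence $\alpha_{k+1}<1$. This is impossible, since $\alpha_k=1$ infinitely often. So $R_{\alpha,\tau}(\lambda)\le\alpha/l\le1$ for some such $\alpha,\tau,\lambda$, and Lemma 2.1 (i) gives (3.8).

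If $m+n>\max\{3/2,1/l\}$, then $\sigma\le1$ forces $\alpha\le l^2$, and also $\alpha<2\sigma/3$. Lemma 2.1 (ii) yields $p_\tau(\sigma)>\sqrt\alpha\ge\alpha/l$, contrary to (3.8). □

**Lemma 3.3.** *Let $n\in\Sigma$ satisfy $1\le m+n\le2$ and $\Sigma\cap(n,n+\varepsilon_0]=\emptyset$ for some $\varepsilon_0>0$. Put*

$$u_k=\frac{\eta_k((\mu,n])}{\eta_k([m,\mu])},\qquad d_k=\bigg(\frac{\int_{[m,n]}\lambda^2\,d\eta_k}{\eta_k([m,n])}\bigg)^{1/2}.$$

*Then $\{u_k\}$ is bounded, and*

$$\limsup_{k\to\infty}\frac{d_k}\mu\le\max\Big\{\frac{R_{\alpha,\tau}(n)}\alpha:(\alpha,\tau)\in D,\ \alpha(m+n)\ge1\Big\}\le p_{4/3}(m+n). \tag{3.9}$$

*Proof.* Note that $n>\mu$. By Lemma 3.1 (i) and (iii),

$$d_k^2=\frac{m^2+u_kn^2}{1+u_k}+o(1),\qquad u_{k+1}=R_k(n)^2u_k+o(1+u_k). \tag{3.10}$$

Call $k$ *rising* if $\alpha_k(m+n)\ge1$. There are infinitely many rising indices. For such $k$, (3.3) gives

$$d_k\le\Big(\int\lambda^2d\pi_k\Big)^{1/2}\le\frac\mu{\alpha_k}\le\frac{m+n}2<n.$$

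Hence $u_k$ and $u_{k+1}$ are bounded along the rising indices. Since $R_k(n)\ge1$ there, (3.10) also gives

$$d_{k+1}\le R_k(n)d_k+o(1)\le\mu R_k(n)/\alpha_k+o(1).$$

Along the other indices, $u_{k+1}\le qu_k+o(1)$ for some $q<1$, and so $u_{k+1}\le\max\{u_k,o(1)\}$. Therefore $\limsup_ku_k$ equals the upper limit along the successors of rising indices. The fraction in (3.10) increases with $u_k$, so the same is true of $d_k$. This proves the boundedness and the first inequality in (3.9). The second follows from Lemma 2.1 (i), because $p_{4/3}(\sigma)/\sigma$ increases for $\sigma\ge1$. □

We can now prove the main theorem.

**Theorem 3.1.** *Let* (A1) *and* (A2) *hold. Then $\alpha_k\le2/(m+M)$ for all large $k$, and*

$$\lim_{k\to\infty}\pi_k([m+\varepsilon,M-\varepsilon])=0\quad\text{for every }\varepsilon>0.$$

*Proof.* In our normalization, the first assertion says that $m+M\le2$. The second then follows from Lemma 3.1 (iii). Suppose that $m+M>2$, and put

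$$n=\max\big(\Sigma\cap[m,2-m]\big)<M,\qquad y=m+n.$$

**Step 1. The mass near $n$ does not vanish.** Suppose that there is $\varepsilon_0\in(0,M-n)$ such that $\pi_k(K)\to0$ for all compact $K\subset(m,n+\varepsilon_0]$. Then $n'=\min(\Sigma\cap[n+\varepsilon_0,M])$ is a floor with $m+n'>2$, contrary to Lemma 3.2. So no such $\varepsilon_0$ exists.

By Lemma 3.1 (i), this forces $y\ge1$. By Lemma 3.1 (iii), $n$ is then a floor, and consequently

$$\pi_k(W)\not\to0\quad\text{for every neighborhood }W\text{ of }n. \tag{3.11}$$

Lemma 3.2 leaves two cases:

$$\text{Case I: }1\le y\le\tfrac32;\qquad\qquad\text{Case II: }\tfrac32<y\le1/l.$$

**Step 2. In Case II, $\alpha_k=1$ implies $\alpha_{k-1}=l$ for large $k$.** If $\alpha_{k-1}\le l^2$, then (3.6) and (3.7) give $|\rho_k|>c_0l^{-2}>\frac94c_0>1$, so $\alpha_k<1$.

It remains to exclude consecutive unit steps. If they occur infinitely often, then so does the pattern $(\alpha_k,\alpha_{k+1},\alpha_{k+2})=(l,1,1)$, since $\alpha_k<1$ infinitely often. For such $k$ and $\lambda\ge n$, (2.2) gives $R_{k+1}(\lambda)\ge1+\frac12(\lambda-m)$. On the other hand,

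$$\frac1{R_k(\lambda)}=1+\frac{\tau_k(\lambda-m)\,l\,\big(1-l(m+\lambda)\big)}{p_{\tau_k}(l\lambda)}\le1+\frac{20}{11}\cdot\frac{\lambda-m}{4(m+\lambda)}\le1+\frac{\lambda-m}3.$$

Thus $R_kR_{k+1}$ is uniformly larger than $1$ on a neighborhood of $[n,M]$. As $|\rho_k|>1$, (3.6) and (F) give $|\rho_{k+2}|>1$ for large $k$. This contradicts $\alpha_{k+2}=1$.

**Step 3. No $\lambda'\in\Sigma$ satisfies $2<m+\lambda'\le4$.** Suppose that such a point exists, and put $F_k=\varphi_k(\lambda')-\varphi_k(n)$. By (3.4), Lemma 2.2 (i) and compactness, $F_k$ is bounded below by a positive constant for large $k$, with one possible exception. The exception is that Case II holds, $m+\lambda'>3$, and $\alpha_k=1$.

At an exceptional index, Lemma 2.2 (ii) gives $F_k\ge\delta-\frac14\log2$ for a fixed $\delta>0$. By Step 2, $\alpha_{k-1}=l$. Since $ly\le1$, we have $\varphi_{k-1}(n)\le0$. Since $l\ge\frac12$, $l(m+\lambda')-1\ge\frac12$ and $\lambda'-m\le4$, (2.2) gives

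$$\varphi_{k-1}(\lambda')\ge\frac{\log\big(1+(\lambda'-m)/4\big)}{\lambda'-m}\ge\frac{\log2}4.$$

Hence $F_{k-1}+F_k\ge\delta$, and these pairs of indices are disjoint.

In all cases, therefore, $\sum_{i<k}F_i\ge\delta'k-O(1)$ for some $\delta'>0$. The functions $\varphi_i$ are equicontinuous near $n$. So this estimate, with a smaller $\delta'$, holds uniformly when $n$ is replaced by nearby points. Lemma 3.1 (ii), applied to $\lambda'$, now contradicts (3.11).

**Step 4. The upper part of the spectrum blocks the unit step.** By Step 3, $\Sigma\subset[m,n]\cup J$, where $J=(4-m,M]$ contains $M$. Thus Lemma 3.3 applies to $n$. Put $h_k=\rho_k(J)>0$. By (2.2) and (3.6), for large $k$,

$$h_{k+1}\ge h_k\ \text{ if }\alpha_k\ge\tfrac14,\qquad h_{k+1}\ge\tfrac{25}4h_k\ \text{ if }\alpha_k\in\{l,1\}. \tag{3.12}$$

Since $h_k\le1$ whenever $\alpha_k=1$, it follows that $\alpha_k<\frac14$ infinitely often.

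Take a large $k$ with $\alpha_k<\frac14$. Then $\alpha_k\le l^3$, so the rejected step $\alpha'=\alpha_k/l$ satisfies $\alpha'\le\min\{l^2,\alpha_k^{2/3}\}$. By (3.3),

$$0<\int\Big(\lambda^2-\frac{\mu^2}{\alpha'^2}\Big)d\eta_k\le\Big(d_k^2-\frac{\mu^2}{\alpha'^2}\Big)\eta_k([m,n])+Z_kh_k.$$

Since $Z_k\le\mu^2\eta_k([m,n])$ and $h_k>0$, this and Lemma 3.3 give

$$h_k>\alpha'^{-2}-d_k^2/\mu^2\ge\alpha'^{-2}-p_{4/3}(y)^2-o(1). \tag{3.13}$$

In Case I, we have $p_{4/3}(y)\le2$ and $\alpha'^{-2}>4^{4/3}>6.3$. Hence $h_k>2.3$ and $h_{k+1}>2.3\,c_0>1$. Together with (3.12), this shows that $h_k>1$ for all large $k$. By (3.7), this contradicts the recurrence of the unit step.

In Case II, put $x=1/l\in(\frac32,2]$. Then

$$x^4-p_{4/3}(x)^2=(x-1)\Big(1-\frac x3\Big)\big(x^2+p_{4/3}(x)\big)\ge\frac14\Big(\frac94+2\Big)>1.$$

As $y\le x$ and $\alpha'^{-2}\ge x^4$, (3.13) gives $h_k>1$, and so $h_{k+1}>c_0$. Together with (3.12), this shows that $h_k>c_0$ for all large $k$. At a late unit step, Step 2 and (3.12) then give $h_k>\frac{25}4c_0>1$, again contrary to (3.7). □

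**Theorem 3.2.** *Let* (A1), (A2) *and* (A3) *hold. Then:*

(i) *For all large $k$,*
$$l^{2/(1-\theta)}\,\alpha_*<\alpha_k\le l^{-(1+\theta)/(1-\theta)}\,\alpha_*.$$

(ii) *If $l(1+\theta)\le1$, then $\alpha_k\in\{l\alpha_-,\alpha_-,\alpha_+\}$ for all large $k$.*

(iii) *For each $\varepsilon>0$, both $\pi_k([m,m+\varepsilon])$ and $\pi_k([M-\varepsilon,M])$ are bounded away from zero. Moreover,*
$$\lim_{k\to\infty}\frac1k\sum_{i<k}\log\frac{p_{\tau_i}(\alpha_iM)}{p_{\tau_i}(\alpha_im)}=0. \tag{3.14}$$

*Proof.* In our normalization, put $y=m+M=1/\alpha_*$. Then $y\le2$ by Theorem 3.1, and $y\neq1$ by (A3). If $y<1$, then $\pi_k$ concentrates at $m$ by Lemma 3.1 (i). Since $\alpha_+m<\mu$, the trial step $\alpha_+>1$ would then pass (3.3) for all large $k$, which is impossible. Hence $1<y\le2$, and $M$ is a floor.

(i) Lemma 3.3 with $n=M$ gives $\limsup_kd_k\le\mu p_{4/3}(y)<\mu y^2$. If $\alpha_k<1$, then $\alpha_k>l\mu/d_k$ by (3.3). Thus

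$$\alpha_ky>l/y\quad\text{for all large }k. \tag{3.15}$$

Take $\alpha$, $\tau$ and $\sigma=\alpha y$ from Lemma 3.2 with $n=M$. By (3.8) and Lemma 2.1 (ii),

$$\sigma^{1+\theta}\le p_\tau(\sigma)\le\frac\alpha l=\frac\sigma{ly}. \tag{3.16}$$

With (3.15), this gives $ly\le\sigma^{-\theta}\le(y/l)^\theta$, that is, $y\le l^{-(1+\theta)/(1-\theta)}$. This is the upper bound. Inserting it into (3.15) gives the lower bound.

(ii) Suppose that $ly>1$. By (3.16), $p_\tau(\sigma)-\sigma=(1-\sigma)(1-\tau\sigma)<0$, so $\sigma>1/\tau$. It follows that $p_\tau(\sigma)>p_\tau(1/\tau)=1/\tau\ge l$. But $\sigma\le1$ forces $\alpha\le l^2$, so (3.16) gives $p_\tau(\sigma)\le l$, a contradiction. Hence $y\le1/l$, and the unit step is $\alpha_+$. By (3.15), eventually $\alpha_k>l^2\alpha_*>l^3\alpha_+$.

(iii) Let $k$ be large. If $\alpha_k<1$, then $|\rho_{k+1}|>c_0$ by (3.6) and (3.7). If $\alpha_k=1$ and $|\rho_k|>c_0$, then $|\rho_{k+1}|\ge|\rho_k|$ by (F), because $R_k$ is uniformly larger than $1$ near $M$. Since $\alpha_k<1$ infinitely often, we eventually have $|\rho_k|>c_0$.

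Let $u_k$ be as in Lemma 3.3 with $n=M$. Since $|\rho_k|=O(u_k)$, the sequence $\{u_k\}$ is bounded both above and away from zero. With Theorem 3.1, this proves the first assertion. Now (3.10) gives $\log u_{k+1}-\log u_k=2\log R_k(M)+o(1)$, and summation yields (3.14). □

## 4. Comparison with the Fixed Step Size

In this section, we drop the normalization and compare Algorithm 3.1 with the CQ algorithm

$$z^0=\omega^1,\qquad z^{j+1}=z^j-M^{-1}\nabla f(z^j). \tag{4.1}$$

When $B=A^*A$ and $M=\|B\|$, this is the fixed step size $1/\|A\|^2$ tested in [9]. Define

$$N(\varepsilon)=\inf\{k\ge2:\|x^k-x^*\|\le\varepsilon\},\qquad N_0(\varepsilon)=\inf\{j\ge0:\|z^j-x^*\|\le\varepsilon\}.$$

No source condition is imposed, so the convergence may be arbitrarily slow when $m=0$. For $\alpha m<1$, put

$$v(\alpha,\tau)=\lim_{\lambda\downarrow m}\frac{\log p_\tau(\alpha\lambda)}{\log(1-\lambda/M)}.$$

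In particular, $v(\alpha,\tau)=\tau\alpha M$ if $m=0$.

**Theorem 4.1.** *Let* (A1) *and* (A2) *hold.*

(i) *We have*
$$\liminf_{\varepsilon\to0}\frac{N(\varepsilon)}{N_0(\varepsilon)}\ge\frac1{1+\theta/2}.$$

(ii) *If* (A3) *holds and $\theta_k\equiv\theta$, then*
$$\limsup_{\varepsilon\to0}\frac{N(\varepsilon)}{N_0(\varepsilon)}\le\frac{l^{-2/(1-\theta)}}{1+\theta/2}\cdot\frac{(M+m)^2}{M(M-m)}.$$

(iii) *Suppose that* (A3) *holds and $\theta=0$. Put $R_\pm=p_1(\alpha_\pm M)/p_1(\alpha_\pm m)$, and suppose that $R_+<1/l$. Then eventually $\alpha_k\in\{\alpha_-,\alpha_+\}$, the value $\alpha_+$ occurs with asymptotic frequency*
$$w=\frac{\log(1/R_-)}{\log(R_+/R_-)}, \tag{4.2}$$
*and*
$$\lim_{\varepsilon\to0}\frac{N_0(\varepsilon)}{N(\varepsilon)}=w\,v(\alpha_+,1)+(1-w)\,v(\alpha_-,1). \tag{4.3}$$

*Proof.* Let $\xi$ be the spectral measure of $e^1$. Since $e^1\perp\ker B$, we have $\xi(\{0\})=0$. Also $d\nu=\lambda^2d\xi$, so $\xi$ has support $\Sigma$. For $s\ge0$, put

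$$E(s)=\Big(\int(1-\lambda/M)^{2s}\,d\xi\Big)^{1/2}.$$

This function is positive and decreases to $0$, and $E(j)=\|z^j-x^*\|$. By (3.2), $x^k-x^*=q_k(B)e^1$, where

$$q_k(\lambda)=p_1(\alpha_{k-1}\lambda)\prod_{i<k-1}p_{\tau_i}(\alpha_i\lambda)>0.$$

Put $v_i=v(\alpha_i,\tau_i)$ and $V_k=\sum_{i<k}v_i$. The numbers $v_i$ are bounded above and away from zero. Fix $\delta\in(0,1)$. By uniform continuity, there is an interval $I_0=[m,m+\varepsilon_0]\subset[m,M)$ on which, for large $k$,

$$(1-\lambda/M)^{(1+\delta)V_k}\le q_k(\lambda)\le(1-\lambda/M)^{(1-\delta)V_k}. \tag{4.4}$$

The part of $E(s+1)^2$ coming from outside $I_0$ is $O\big((1-\frac{m+\varepsilon_0}M)^{2s}\big)$. On the other hand, for some $c>0$,

$$\int_{I_0}\Big[\big(1-\tfrac\lambda M\big)^{2s}-\big(1-\tfrac\lambda M\big)^{2s+2}\Big]d\xi\ge c\,\Big(1-\frac{m+\varepsilon_0/2}M\Big)^{2s}.$$

Hence $\int_{I_0}(1-\lambda/M)^{2s}d\xi\ge E(s+1)^2$ for large $s$. By (4.4), for large $k$,

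$$\|x^k-x^*\|\ge E\big((1+\delta)V_k+1\big). \tag{4.5}$$

Under (A3), $\pi_k(I_0)$ is bounded away from zero by Theorem 3.2 (iii). Moreover, $q_k$ and $\prod_{i<k}p_{\tau_i}(\alpha_i\lambda)$ agree up to bounded factors. So there are constants $C,C'$ such that, for large $k$,

$$\|x^k-x^*\|^2\le\int_{I_0}(1+C\lambda^2)\,q_k^2\,d\xi\le E\big((1-\delta)V_k-C'\big)^2. \tag{4.6}$$

Here we used (4.4) and $1+C\lambda^2\le(1-\lambda/M)^{-2C'}$. Apply (4.5) at $k=N(\varepsilon)$ and (4.6) at $k=N(\varepsilon)-1$. Since $\delta$ is arbitrary, we obtain, under (A3),

$$V_{N(\varepsilon)}/N_0(\varepsilon)\to1\quad\text{as }\varepsilon\to0. \tag{4.7}$$

(i) We first show that $\{e^k\}$ is bounded, by a form of the Fejér argument in [8, 9]. Put $b_1=\alpha_kg^k$ and $b_2=\alpha_k\nabla f(\bar x^k)$. Then $e^{k+1}=e^k-\tau_kb_2$, $\langle b_2,e^k-b_1\rangle\ge0$, and $\|b_1-b_2\|\le\mu\|b_1\|$. Hence

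$$2\langle b_2,e^k\rangle\ge\|b_2\|^2+(1-\mu^2)\|b_1\|^2\ge\frac2{1+\mu}\|b_2\|^2\ge\tau_k\|b_2\|^2,$$

and so $\|e^{k+1}\|\le\|e^k\|$. As in (3.5), this implies $\sum_{i<k}\log p_{\tau_i}(\alpha_iM)\le o(k)$.

By Theorem 3.1, $\alpha_iM\le2$ for large $i$. Lemma 2.1 (ii) and (iii) therefore give

$$V_k\le\sum_{i<k}\tau_i\alpha_iM\le\sum_{i<k}\tau_i+\sum_{i<k}\log p_{\tau_i}(\alpha_iM)+O(1)\le\Big(1+\frac\theta2\Big)k+o(k).$$

Together with (4.5), this proves (i).

(ii) The function $\alpha(1-\alpha m)$ increases as long as $\alpha m\le\frac12$. By Lemma 2.1 (ii), the bound $-\log(1-\lambda/M)\le\lambda/(M-\lambda)$, and Theorem 3.2 (i), we have for large $i$

$$v_i\ge\tau_i\alpha_i(1-\alpha_im)(M-m)\ge\tau_i\,l^{2/(1-\theta)}\frac{M(M-m)}{(M+m)^2}.$$

The averages of $\tau_i$ tend to $1+\theta/2$, so (4.7) proves (ii).

(iii) The proof of Theorem 3.2 (ii) shows that $\limsup_k\alpha_k=\alpha_+$. The first inequality in (3.9), with $n=M$, now reads

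$$\limsup_{k\to\infty}\frac{\|Bg^k\|}{\|g^k\|}\le\frac{\mu R_+}{\alpha_+}<\frac\mu{\alpha_-}.$$

Thus $\alpha_-$ passes the test for all large $k$. Then (3.14) gives (4.2), and (4.7) gives (4.3). □

**Remark 4.1.** Without inertia, Theorem 4.1 (i) says that the line search asymptotically needs at least as many iterations as (4.1). This holds for each individual problem and starting point satisfying (A1), with parameters as in (A2). By Theorem 3.1, each late iteration also contains at least $\log\big(\gamma(m+M)/2\big)/\log(1/l)$ rejected trials. On the other hand, the loss by a factor $\mu$ that (1.2) suggests does not occur under (A3), since the bound in (ii) and the formulas in (iii) do not involve $\mu$.

The next two examples show that some lower bound on $l$ is needed in Theorems 3.1, 3.2 and 4.1.

**Example 4.1.** Take $B=\operatorname{diag}(m,1)$, $\mu=\frac12$, $\theta=0$, $l<\frac12$, $\gamma=\frac1{2l}$, and $0<m<l$. Let both coordinates of $g^1$ be nonzero, and put $u_k=(g_2^k/g_1^k)^2$.

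The trial step $\alpha_-=\frac12$ always passes. The trial step $\alpha_+=\gamma$ passes if and only if

$$u_k\le\frac{\mu^2-\gamma^2m^2}{\gamma^2-\mu^2}.$$

In that case $u_{k+1}=R_+^2u_k$ with $R_+>1$. Otherwise $u_{k+1}=R_-^2u_k$ with $R_-<1$. Hence $\{\log u_k\}$ is bounded, the step $\gamma$ has the frequency (4.2), and (4.3) follows directly from (3.2).

As $m\to0$, the right side of (4.3) tends to

$$w_0\gamma+\frac{1-w_0}2,\qquad w_0=\frac{\log(4/3)}{\log\big(4p_1(\gamma)/3\big)}.$$

This is unbounded as $l\to0$. So, with coarse backtracking, both the recurrent step sizes and the speed-up over (4.1) can be arbitrarily large.

**Example 4.2.** Keep the parameters of Example 4.1 with $l=\frac1{32}$ and $\gamma=16$. Take $B=\operatorname{diag}(m,\frac3{16},1)$, and let all coordinates of $g^1$ be nonzero.

Suppose that $\pi_k(\{\frac3{16}\})\to0$. Then the ratio $(g_3^k/g_1^k)^2$ obeys the switching rule of Example 4.1, with the threshold changed by $o(1)$. Hence the step $\gamma$ again has the frequency (4.2), and $k^{-1}\log|g_2^k/g_1^k|$ converges. As $m\to0$, its limit tends to

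$$w_0\log7+(1-w_0)\log\frac{937}{1024}>0.01,\qquad\text{where } w_0=0.0498\ldots$$

For small $m>0$, the second coordinate would therefore dominate the other two, a contradiction. Thus the gradients do not concentrate on the extreme eigenvalues.

## 5. Conclusion

We studied the long-run step sizes of the alternated inertial CQ algorithm with the Armijo-line search for linear split feasibility problems, with $\mu\le1/2\le l$ and inertia at most $\theta\le1/4$. As in Akaike's theorem, the gradients concentrate at the two ends $m<M$ of the spectrum present in the initial gradient. Under (A3), the line search locates $1/(m+M)$ up to factors that depend only on $l$ and $\theta$. The asymptotic gain over the fixed step size $1/M$ is at most $1+\theta/2$, and there is no gain without inertia.

Two questions remain open. The first is the smallest backtracking factor for which Theorem 3.1 holds; it holds for $l\ge1/2$ and fails for $l=1/32$. The second is the effect of an active input constraint. In the LASSO experiment of [9], the inertia gains more than $9/8$, so the constrained case may follow a different law.
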